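# Proving the Rank Criterion of Neuro-Symbolic Learning with One Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuro-symbolic system can learn to read raw data without seeing any labels, provided that its knowledge base is informative enough. Tao, Huang, Dai, and Jiang made this precise with a rank criterion: when a probability matrix derived from the knowledge base has full row rank, a risk built from observable signals has the same minimiser as the supervised risk. Existing arguments first minimise cross-entropy over the probability simplex and then transfer the solution to the classifier. In this paper, we give a proof that needs neither step. Along the segment from the true posterior to a classifier's output, the derivative of the loss is a weighted sum of squares, so halving any error lowers the risk. The same identity controls approximate minimisers. We also derive the two upper bounds that accompany the criterion from one short calculation, with the optimal constant.

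## 1 Introduction

Logical knowledge can take the place of labels. In abductive learning (Zhou 2019; Dai et al. 2019), a classifier converts raw inputs into symbols, and a reasoner revises the symbols to agree with a knowledge base. Training on the revised symbols yields an accurate classifier for some knowledge bases and a useless one for others.

Tao et al. (2024) proposed a way to tell these cases apart before training. They treat the position of an input in its sequence, together with the concept that the sequence satisfies, as an indirect label. Their main theorem says that learning to predict this label recovers the supervised solution whenever the matrix relating true and indirect labels has full row rank.

Their proof uses Lagrange multipliers. A shorter route, familiar from learning with noisy labels, uses the strict properness of cross-entropy (Patrini et al. 2017; Yoshida, Takenouchi, and Sugiyama 2021). Both solve an auxiliary problem over all probability vectors, whose solution need not be the output of any softmax classifier.

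**Contributions.** We prove the criterion by comparing each classifier with the one that makes half its error. Let $u$ be the conditional distribution of the indirect label and $u+\delta$ the classifier's prediction of it. Since $\sum_o\delta_o=0$,

$$
\frac{d}{dt}\Big[-\sum_o u_o\log(u_o+t\delta_o)\Big]=t\sum_o\frac{\delta_o^2}{u_o+t\delta_o}. \tag{1}
$$

Full row rank ensures that $\delta\ne0$ wherever the classifier's output differs from the true posterior. Passing from $t=1$ to $t=1/2$ therefore lowers the loss at every such input. The complete proof, in Appendix A.2, quotes no lemma and covers rectangular matrices, zero entries, and arbitrary input distributions.

Two further results follow with little work. Integrating Eq. (1) gives an error bound that applies even when no minimiser exists. Bayes' rule and Jensen's inequality give a single upper bound that implies the other two theorems of Tao et al.

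## 2 Preliminaries

**Conventional Supervised Learning.** An input $x\in\mathcal X\subseteq\mathbb R^d$ has a label $y\in[c]=\{0,\dots,c-1\}$. Write $\eta_j(x)=p(y=j\mid x)$ for the posterior. A *classifier* is any measurable map $h:\mathcal X\to\mathbb R^c$. Its *output* is $g=\operatorname{softmax}(h)$, its predicted label is $f(x)=\arg\max_j g_j(x)$, and its cross-entropy risk is

$$
\mathcal R(h)=\mathbb E[-\log g_y(x)]. \tag{2}
$$

Minimisation is always over all classifiers. Any measurable map $v$ into the probability vectors with positive entries is the output of a classifier, namely $\log v$.

No risk in this paper changes if we alter $h$ on a null set or add a common function of $x$ to all its coordinates. We therefore identify classifiers whose outputs agree almost everywhere, as the proof of Tao et al. implicitly does. Under the normalisation $\sum_jh_j(x)=0$, this is equality of the maps $h$ almost everywhere.

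**Neuro-Symbolic Learning.** The learner observes a sequence $X=[x_0,\dots,x_{m-1}]$ and a target concept $\tau$ from a finite set $\mathcal T$. The hidden labels $Y=[y_0,\dots,y_{m-1}]$ belong to the candidate set $\mathcal S(\tau)=\{Y: B\cup Y\models\tau\}$, where $B$ is the knowledge base. Abduction selects some $\bar Y\in\mathcal S(\tau)$, and the inconsistency of a classifier is measured by

$$
\mathcal R_{\rm NeSy}(h)=\mathbb E\Big[-\frac1m\sum_{k=0}^{m-1}\log g_{\bar y_k}(x_k)\Big]. \tag{3}
$$

**Example 1** (Tao et al. 2024). Take $c=2$, $m=3$, and the single concept $y_0\wedge y_1=y_2$. The candidates are $[0,0,0]$, $[0,1,0]$, $[1,0,0]$, and $[1,1,1]$, which we take to be equally likely.

## 3 Theoretical Analysis

We first recall the risks introduced by Tao et al. We then bound them in terms of the inconsistency, and finally state the rank criterion. The proof of the criterion does not use the upper bound.

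### 3.1 Location Signals

Draw a location $\iota$ uniformly from $[m]$, independently of everything else. Put $x=x_\iota$, $y=y_\iota$, and $\tilde y=\langle\iota,\tau\rangle$. The learner can observe the pair $\langle x,\tilde y\rangle$. Every class is taken to have positive probability, so that we can define the probability matrices

$$
\widetilde Q_{jo}=p(\tilde y=o\mid y=j),\qquad Q_{jk}=p(\iota=k\mid y=j).
$$

Their rows sum to one. We discard values of $\tilde y$ that have probability zero, which affects neither ranks nor risks. Then neither matrix has a zero column.

The target-location-based risk (TL-Risk) and the location-based risk (L-Risk) are

$$
\mathcal R_{\rm TL}(h)=\mathbb E\big[-\log(\widetilde Q^\top g(x))_{\tilde y}\big],\qquad
\mathcal R_{\rm L}(h)=\mathbb E\big[-\log(Q^\top g(x))_{\iota}\big]. \tag{4}
$$

They coincide when there is only one concept. We adopt the model of Tao et al. (their Eqs. (3) and (5)), which holds when the observed signal is independent of $x$ given $y$.

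**Assumption 1.** The conditional distribution of $\tilde y$ given $x$ is $\widetilde Q^\top\eta(x)$. For statements about the L-Risk, we require only that the conditional distribution of $\iota$ given $x$ is $Q^\top\eta(x)$.

### 3.2 Upper Bound

The TL-Risk is relevant to abduction because the inconsistency controls it. Abduction is called *random* if, given $\tau$, the labels $\bar Y$ are drawn from $p(Y\mid\tau)$ independently of $X$. This is the sampling rule used in the proofs of Tao et al. Let $H$ denote Shannon entropy.

**Theorem 1.** *Under random abduction, every classifier satisfies*

$$
\mathcal R_{\rm TL}(h)\le\mathcal R_{\rm NeSy}(h)+C,\qquad C=\log m+H(\tau)-H(y).
$$

*Equality holds for the classifier that always outputs the class prior.*

Appendix A.1 contains the proof, which does not need Assumption 1. To recover the earlier bounds, put $a=m\max_jp(y=j)$ and $b=\min_{t}p(\tau=t)$. The definition of entropy gives $H(y)\ge\log(m/a)$ and $H(\tau)\le-\log b$. Hence

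$$
C\le\log a-\log b\le\log m-\log b.
$$

With one concept, $b=1$ and the middle expression is the constant in Theorem 1 of Tao et al. The last expression is the constant in their Theorem 2.

### 3.3 Rank Criterion

We now turn to the main result, which is Theorem 3 of Tao et al. together with their Corollary 1.

**Theorem 2 (Rank Criterion).** *Suppose that Assumption 1 holds and that $\widetilde Q$ has full row rank. Then, for every classifier $h$,*

$$
h\text{ minimises }\mathcal R_{\rm TL}
\iff g=\eta\text{ almost everywhere}
\iff h\text{ minimises }\mathcal R .
$$

*In particular, if either minimiser exists, then both exist and $h^*_{\rm TL}=h^*$. The same holds with $Q$ and $\mathcal R_{\rm L}$ in place of $\widetilde Q$ and $\mathcal R_{\rm TL}$.*

Appendix A.2 contains the proof. The supervised risk needs no separate treatment, because it is the case of the identity matrix.

**Remark.** A softmax output has positive entries. If $\eta$ has a zero entry with positive probability, as happens when inputs determine their labels, then neither risk attains its infimum. The next statement remains informative in that case.

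**Corollary 1.** *Under the hypotheses of Theorem 2, let $\sigma=\min_{\|w\|_2=1}\|\widetilde Q^\top w\|_2>0$ and $\Delta(h)=\mathcal R_{\rm TL}(h)-\inf\mathcal R_{\rm TL}$. Every classifier satisfies*

$$
\mathbb E\|g(x)-\eta(x)\|_2^2\le 2\Delta(h)/\sigma^2 .
$$

*If $y$ is a function of $x$, then also $\Pr[f(x)\ne y]\le4\Delta(h)/\sigma^2$.*

Appendix A.3 contains the proof. To see where the rank enters Eq. (1), return to Example 1, in which

$$
Q=\begin{pmatrix}2/7&2/7&3/7\\2/5&2/5&1/5\end{pmatrix}.
$$

An error $g-\eta=(\epsilon,-\epsilon)$ produces $\delta=\frac{4\epsilon}{35}(-1,-1,2)$, so the derivative detects every nonzero error. Now take instead $m=2$ and the single concept $y_0\wedge y_1=0$, with equally likely candidates. Both rows of $Q$ equal $(1/2,1/2)$, so $\delta=0$ and all classifiers have the same risk.

## 4 Comparison of Proofs

**The Lagrangian Argument.** Tao et al. reduce to a constrained problem at each input and find its stationary point with a Lagrange multiplier. They treat the supervised risk likewise, equate the two solutions through the matrix, and invert the softmax. A complete version must also show that the stationary point is the unique global minimum and deal with the boundary of the simplex. Our proof has no constrained problem, so these obligations do not arise.

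**The Properness Argument.** The shortest earlier route known to us is that of Patrini et al. (2017, Theorem 2), noted for rectangular matrices by Yoshida, Takenouchi, and Sugiyama (2021, Section 4). It is immediate if strict properness is quoted and the posterior is assumed to be an available output. Written out as a self-contained proof of Theorem 2, it has four steps:

1. Prove $\log z\le z-1$, with equality only at $z=1$, by differentiation.
2. Deduce Gibbs' inequality and its equality case, accounting for predicted mass outside the support of the true distribution.
3. Apply the injectivity of $\widetilde Q^\top$.
4. Approximate $\eta$ by softmax outputs, to show that the infimum over classifiers equals the minimum over simplex-valued maps.

Our proof keeps one differentiation and the injectivity. Step 2 disappears because the sum of squares shows both the sign and when it vanishes. Step 4 disappears because $(g+\eta)/2$ is always a softmax output, even when $\eta$ is not.

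## 5 Related Work

**Neuro-Symbolic Learning.** The risks, the examples, and the rank criterion are due to Tao et al. (2024). Other learnability conditions are given by Wang, Tsamoura, and Roth (2023) and by He and Li (2025). Gao and Jiang (2026) show that abductive training can converge to a wrong state even when the supervision identifies the true labels. The results here concern population risks and do not address such dynamics.

**Weakly Supervised Learning.** The TL-Risk is a forward-corrected loss. Such losses were shown to be consistent for invertible matrices by Patrini et al. (2017) and Yu et al. (2018). More general weak labels are treated by Yoshida, Takenouchi, and Sugiyama (2021) and by Bacaicoa-Barber and Cid-Sueiro (2025). Corollary 1 is a regret transfer bound of the kind obtained for noisy labels by Zhang, Lee, and Agarwal (2021).

**Scoring Rules and Likelihoods.** The ingredients of our proofs are known. A proper score improves as a forecast moves linearly towards the truth (Nau 1985; see also Fissler and Ziegel 2019). Eq. (1) is the differential form of a relation between relative entropy and the $\chi^2$-divergence (see Nishiyama and Sason 2020). Comparing an estimate with its average with the truth is a standard device in likelihood theory (van de Geer 1993). The Jensen step in Theorem 1 is the one behind the EM algorithm (Dempster, Laird, and Rubin 1977). Our contribution is to use these ideas to remove the intermediate results from the analysis of the rank criterion.

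## 6 Conclusion

The rank criterion holds because, under a matrix of full row rank, halving a classifier's error lowers its risk. One derivative establishes this and also bounds the error of approximate minimisers. The argument needs the halfway classifier to be available, so restricted model classes require a separate analysis.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Write $\pi_j=p(y=j)$, $\tilde\pi_o=p(\tilde y=o)$, and $\bar y=\bar y_\iota$. Then $\mathcal R_{\rm NeSy}(h)=\mathbb E[-\log g_{\bar y}(x)]$. Under random abduction, the distribution of $\bar y$ given $\langle x,\tilde y\rangle$ is $p(y\mid\tilde y)$, so its marginal distribution is $\pi$.

Bayes' rule reads $\widetilde Q_{jo}=\tilde\pi_o\,p(y=j\mid\tilde y=o)/\pi_j$. Therefore

$$
(\widetilde Q^\top g(x))_{\tilde y}=\tilde\pi_{\tilde y}\;\mathbb E\Big[\frac{g_{\bar y}(x)}{\pi_{\bar y}}\;\Big|\;x,\tilde y\Big].
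$$

Apply $-\log$, use Jensen's inequality, and take expectations:

$$
\mathcal R_{\rm TL}(h)\le\mathbb E\big[-\log\tilde\pi_{\tilde y}-\log g_{\bar y}(x)+\log\pi_{\bar y}\big]
=H(\tilde y)+\mathcal R_{\rm NeSy}(h)-H(y).
$$

Since $\iota$ is uniform and independent of $\tau$, we have $H(\tilde y)=\log m+H(\tau)$. If $g\equiv\pi$, the ratio inside the conditional expectation is constant, and equality holds. ∎

### A.2 Proof of Theorem 2

Let $M$ be $\widetilde Q$, $Q$, or the identity, according as the risk is $\mathcal R_{\rm TL}$, $\mathcal R_{\rm L}$, or $\mathcal R$. We show that, when $M$ has full row rank, a classifier minimises the risk exactly when its output is $\eta$ almost everywhere.

Fix a classifier $h$ with output $g$. At each input $x$, put

$$
g_t=(1-t)\eta+tg,\qquad u=M^\top\eta,\qquad \delta=M^\top(g-\eta).
$$

For $0<t\le1$, the vector $g_t$ is positive. So is $M^\top g_t=u+t\delta$, because $M$ is nonnegative and has no zero column. Thus $\log g_t$ is a classifier. By Assumption 1, or by Eq. (2) when $M$ is the identity, its risk is $\mathbb E_x\varphi(t)$, where

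$$
\varphi(t)=-\sum_ou_o\log(u_o+t\delta_o)\ge0 .
$$

The rows of $M$ sum to one, so $\sum_o\delta_o=0$. Adding this zero to the derivative gives

$$
\varphi'(t)=\sum_o\Big(\delta_o-\frac{u_o\delta_o}{u_o+t\delta_o}\Big)=t\sum_o\frac{\delta_o^2}{u_o+t\delta_o}. \tag{5}
$$

By full row rank, $\delta\ne0$ wherever $g\ne\eta$. Hence $\varphi$ is strictly increasing at those inputs and constant at all others.

Suppose that $h$ is a minimiser. Its risk $\mathbb E_x\varphi(1)$ is finite, since the zero classifier has finite risk. If $g\ne\eta$ with positive probability, then $\log g_{1/2}$ has strictly smaller risk, a contradiction. So $g=\eta$ almost everywhere.

Conversely, suppose that some classifier has output $\eta$ almost everywhere. Then $\eta$ is positive almost everywhere, so Eq. (5) holds on all of $[0,1]$ for every competitor $h$. The risk $\mathbb E_x\varphi(0)$ of that classifier is therefore at most the risk $\mathbb E_x\varphi(1)$ of $h$. ∎

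### A.3 Proof of Corollary 1

Take $M=\widetilde Q$. The denominators in Eq. (5) are probabilities, so $\varphi'(t)\ge t\|\delta\|_2^2\ge t\sigma^2\|g-\eta\|_2^2$. For $0<s<1$, integrate over $[s,1]$ and take expectations:

$$
\mathcal R_{\rm TL}(h)\ge\mathcal R_{\rm TL}(\log g_s)+\frac{1-s^2}{2}\,\sigma^2\,\mathbb E\|g-\eta\|_2^2 .
$$

Bound the first term on the right from below by $\inf\mathcal R_{\rm TL}$, and let $s\to0$. This proves the first claim.

If $y$ is a function of $x$, then $\eta$ is the $y$-th unit vector. Whenever $f(x)\ne y$, we have $g_{f(x)}\ge g_y$, and so

$$
\|g-\eta\|_2^2\ge(1-g_y)^2+g_y^2\ge\tfrac12 .
$$

Hence $\Pr[f(x)\ne y]\le2\,\mathbb E\|g-\eta\|_2^2$, and the second claim follows from the first. ∎
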